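\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ks}{K^{\#}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Minimising Aggregate-Combine Graph Neural Networks\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph neural networks (GNNs) with local sum aggregation on directed graphs with Boolean labels and unbounded degree. Equivalence is known to be decidable for two classes: networks with truncated ReLU and integer weights, which correspond to the modal logic $\Ks$, and networks with ReLU and rational weights. We prove that minimisation is undecidable for both. There is a constant $N$ such that no algorithm decides whether a one-layer GNN with $N+1$ neurons is equivalent to a GNN of the same class, of any depth, with at most $N$ neurons. For ReLU this remains true when the smaller network may have real weights. As a consequence, no computable function bounds the bit size of the weights needed to save one neuron. We also show that no algorithm finds, for a given truncated-ReLU network, an equivalent $\Ks$ formula with the fewest inequalities and indicator terms.
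\end{abstract}

\section{Introduction}

A graph neural network (GNN) classifies the vertices of graphs of every size with one finite set of weights. Logic makes it possible to reason about all these inputs at once. Barcel\'o et al.~\cite{barcelo} related GNNs to graded modal logic. Nunn, S\"alzer, Schwarzentruber and Troquard~\cite{nunn} introduced the logic $\Ks$, in which numbers of successors are compared by linear inequalities. They gave polynomial translations between $\Ks$ and GNNs with truncated ReLU and integer weights, and showed that equivalence of a network and a formula is \textsf{PSPACE}-complete. Benedikt et al.~\cite{benedikt} obtained decidability for ReLU networks that aggregate over successors.

One aim of this work is to explain a network by a formula that a person can read. The translation of \cite{nunn} writes one inequality per neuron, so its output is as complicated as the network. The natural next step is to find the \emph{simplest} equivalent formula, or the smallest equivalent network. Every proposed answer can be checked, so one might expect this to be a matter of search.

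For ordinary networks it is. On Boolean inputs there are finitely many threshold functions, and they all have weights of bounded size~\cite{muroga}. On real inputs, the existence of a smaller equivalent ReLU network with real weights is a sentence of the decidable theory of the real field. A GNN, however, reads \emph{counts}, which are discrete and unbounded. A small network can exploit the gaps between them.

\begin{example}
A GNN approves an account if it has at most three new contacts and no flagged contact. The formula $(\#\mathit{new}\le3)\land(\#\mathit{flagged}\le0)$ suggests two neurons. One is enough, since the formula is equivalent to $\#\mathit{new}+4\times\#\mathit{flagged}\le3$. This saving requires a larger weight, and it would be wrong for real inputs.
\end{example}

We show that finding savings of this kind is as hard as solving Diophantine equations.

\paragraph{Overview of the Main Contributions.}
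The size of a GNN is its total number of neurons. Equivalence refers to all finite directed graphs with Boolean labels. There are constants $N$ and $d$ such that the following hold over $d$ propositions.
\begin{itemize}
\item For truncated ReLU and integer weights, it is undecidable whether a one-layer GNN with $N+1$ neurons has an equivalent GNN, of any depth, with at most $N$ neurons (Theorem~\ref{thm:trunc}).
\item The same holds for ReLU and rational weights, whether the smaller network has rational or real weights (Theorem~\ref{thm:relu}).
\item It is undecidable whether a conjunction of $N+1$ inequalities of $\Ks$ is equivalent to a formula with at most $N$ inequalities and indicator terms in total (Theorem~\ref{thm:logic}).
\item In both classes, the bit size needed to save one neuron has no computable bound (Corollary~\ref{cor:weights}).
\end{itemize}
The difficulty is that the problem gives us no control over the smaller network. We cannot fix its architecture or any of its weights. Its behaviour must also be prescribed on every input, without knowing the solution that its weights will encode.

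\paragraph{Outline.}
Section~\ref{sec:background} gives the definitions. Sections~\ref{sec:tests} and~\ref{sec:hulls} turn a Diophantine system into a question about integer points in polyhedra with unknown normals. Section~\ref{sec:shapes} builds shapes that force the structure of a smallest network. Section~\ref{sec:reduction} combines these parts, and Section~\ref{sec:main} derives the theorems. Related work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{Background on GNNs and $\Ks$}\label{sec:background}

Graphs are finite and directed, and each vertex carries a valuation of finitely many propositions. A \emph{pointed graph} has a distinguished vertex, its root. We write $\NN=\{0,1,\dots\}$, $[N]=\{1,\dots,N\}$, $t^+=\max(0,t)$ and $\tr(t)=\min(1,t^+)$.

\begin{definition}
A \emph{GNN} is a nonempty sequence of layers followed by a classifier. The initial state $x_0(v)$ of a vertex is its valuation. Layer $t$ computes
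\[
x_t(v)=\sigma\Big(x_{t-1}(v)\,C_t+\sum_{(v,v')\in E}x_{t-1}(v')\,A_t+b_t\Big),
\]
with $\sigma$ applied componentwise. The components of $x_t$ are the \emph{neurons} of layer $t$, and every layer has at least one. A pointed graph is accepted if the last state $x$ of its root satisfies $\sum_i a_ix_i\ge1$. A \emph{truncated GNN} has $\sigma=\tr$ and integer parameters. A \emph{ReLU GNN} has $\sigma(t)=t^+$ and rational or real parameters, as specified.
\end{definition}

Truncated GNNs are the networks of \cite{nunn}. All their states are $0/1$ vectors. The logic $\Ks$ has the grammar
\[
\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid e\ge0,
\qquad
e::=c\mid 1_\varphi\mid\#\varphi\mid e+e\mid c\times e
\qquad(c\in\ZZ).
\]
The term $\#\varphi$ counts the successors that satisfy $\varphi$, and the indicator $1_\varphi$ is the truth value of $\varphi$ at the current vertex. Subformulas may be shared. The \emph{cost} of a formula is its number of distinct inequalities plus its number of distinct indicators. Networks and formulas are \emph{equivalent} if they accept the same pointed graphs.

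The \emph{count vector} of a pointed graph is the value of $(\#p_1,\dots,\#p_d)$ at the root. Every vector in $\NN^d$ is the count vector of a \emph{star}: an unlabelled root whose successors are sinks, each satisfying exactly one proposition.

\section{Equations as Interval Tests}\label{sec:tests}

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{matiyasevich}, every computably enumerable set of positive integers is the set of parameters $\nu$ for which some fixed integer polynomial has a zero in positive integers. Take an undecidable such set. Write the equation with positive coefficients on both sides, and name every intermediate sum and product.

This gives systems $\mathcal E_\nu$ in positive integer unknowns $t_1,\dots,t_q$ whose solvability is undecidable. With $t_0=1$, each equation has the form
\[
t_it_j=p(t),\qquad\text{where $p(t)$ is $t_k$, $t_k+t_{k'}$ or $\nu t_0$.}
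\]
The numbers of unknowns and equations do not depend on $\nu$.

Let $c_*,c_0,\dots,c_q$ be the standard basis of $\RR^{q+2}$. A \emph{gauge} is a linear form $A$ whose values $A_i=A(c_i)$ satisfy $0<A_*\le A_0\le A_i$ for $i\in[q]$. A \emph{test} on two gauges $A,B$ is an interval
\begin{equation}\label{eq:test}
\left[\frac{L(a')}{L(r')},\ \frac{U(a)}{U(r)}\right].
\end{equation}
Here $(L,U)$ is $(A,B)$ or $(B,A)$, the vectors $a,a'$ are integral, and $r,r'$ are positive integer multiples of basis vectors. The test is \emph{passed} if the interval contains no natural number.

We associate with $\mathcal E_\nu$ the tests
\begin{equation}\label{eq:round}
\left[\frac{A_i+A_*}{A_0},\frac{B_i+B_0-B_*}{B_0}\right]\ \ (i\in[q]),
\qquad
\left[\frac{A_0}{A_*},\frac{8(B_0+\dots+B_q)}{B_0}\right],
\end{equation}
together with their copies in which $A$ and $B$ are exchanged. For each equation $t_it_j=p(t)$ we add
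\begin{equation}\label{eq:mult}
\left[\frac{2p(A)+A_0}{2A_i},\frac{2B_j+B_0}{2B_0}\right],
\qquad
\left[\frac{2B_j-B_0}{2B_0},\frac{2p(A)-A_0}{2A_i}\right].
\end{equation}

\begin{lemma}\label{lem:tests}
If two real gauges pass all tests, then $\mathcal E_\nu$ is solvable. If $\mathcal E_\nu$ is solvable, then two integer gauges pass all tests, with all upper endpoints positive.
\end{lemma}

\begin{proof}
Given a solution $t$, choose an integer $k>8(t_0+\dots+t_q)$. Put $A_*=B_*=1$ and $A_i=B_i=kt_i$. Each interval is then empty or lies strictly between two consecutive integers, and its upper endpoint is positive.

Now let $A,B$ pass all tests. Scale them so that $A_0=B_0=1$, and put $\Sigma=B_0+\dots+B_q\ge2$. The second test in \eqref{eq:round} gives $\lceil1/A_*\rceil>8\Sigma$. Hence $A_*<1/(7\Sigma)\le1/14$. Likewise $B_*<1/14$.

Let $t_i=\lceil A_i+A_*\rceil-1$ and $t_i'=\lceil B_i+B_*\rceil-1$. These definitions, the first test in \eqref{eq:round} and its copy give
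\[
t_i-A_*<A_i<t_i'+A_*,\qquad t_i'-B_*<B_i<t_i+B_*.
\]
Thus $t_i=t_i'\ge1$, $|A_i-t_i|<A_*$ and $|B_i-t_i|<B_*$.

Consider an equation $t_it_j=p(t)$. The natural number $t_j$ is within $1/2$ of $B_j$ and lies in neither interval of \eqref{eq:mult}. Therefore $|A_it_j-p(A)|<1/2$. Replacing $A$ by $t$ changes $A_it_j-p(A)$ by at most $(t_j+2)A_*\le2\Sigma A_*<1/2$. So the integer $t_it_j-p(t)$ is zero.
\end{proof}

\section{From Tests to Hulls}\label{sec:hulls}

A test concerns numbers as large as the unknown solution. We now express the tests by polyhedra whose integer points, when there is a solution, lie in a box known in advance.

For a family $w=(w_i)$ of linear forms on $\RR^n$ and a finite set $P\subseteq\ZZ^n$, let
\[
\hull_w(P)=\{x\in\ZZ^n: w_i(x)\ge\min_{p\in P}w_i(p)\text{ for all }i\}.
\]
We call the indices $i$ \emph{slots}.

\begin{lemma}\label{lem:hulls}
From $\nu$ one can compute a linearly independent set $V_i\subseteq\ZZ^n$ for each slot $i$, finite sets $P_\lambda\subseteq\ZZ^n$ containing $0$ (the \emph{frames}, indexed by $\lambda\in\Lambda$), decidable sets $Y_\lambda\subseteq\NN^n$, and a number $\beta_0$, with the following properties.
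\begin{enumerate}
\item[(a)] The dimension $n$ and the numbers of slots and frames do not depend on $\nu$. All frames lie in $[-\beta_0,\beta_0]^n$. If $v$ is a unit vector or belongs to some $V_i$, then at least two frames equal $\{0,v\}$.
\item[(b)] If $\mathcal E_\nu$ is solvable, there are integer forms $g_i$, with $g_i\ge0$ on $V_i$, such that every $\hull_g(P_\lambda)$ lies in $[-\beta_0,\beta_0]^n$ and avoids $Y_\lambda$.
\item[(c)] If there are real forms $w_i$, with $w_i>0$ on $V_i$, such that every $\hull_w(P_\lambda)$ avoids $Y_\lambda$, then $\mathcal E_\nu$ is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the same name $c$ for a coordinate and its unit vector, and write $x[c]$ for that coordinate of $x$. The coordinates $c_*,c_0,\dots,c_q$ form the \emph{gauge block}. Each test \eqref{eq:test} has seven further coordinates of its own: a block $\{\zeta,\zeta^\circ\}$, a block $\{\mu,\mu',\mu^\circ\}$, and two coordinates $y,y'$ that belong to no block. We call $\zeta^\circ$ and $\mu^\circ$ the \emph{spares} of their blocks. The slots are as follows.
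\begin{itemize}
\item Each coordinate has a \emph{floor} slot. Its set $V$ consists of all unit vectors.
\item Each block has a \emph{cap} slot. Its set contains the unit vectors outside the block. If the block has a spare $c^\circ$, the set also contains $c-c^\circ$ for the other coordinates $c$ of the block.
\item There are slots $A$ and $B$. Both sets contain $c_*$, $c_0-c_*$ and $c_i-c_0$ for $i\in[q]$. Each test adds
\[
\zeta-a,\ y+r,\ y'+r,\ \mu,\ \mu'\ \text{ to }V_U,
\qquad
\zeta+a',\ y-r',\ y'-r',\ \mu,\ \mu'\ \text{ to }V_L.
\]
\item Each test has two \emph{roof} slots $R,R'$. The set $V_R$ consists of $y+2y'$, $-\mu'-y'$, $\mu+4\mu'$ and all unit vectors other than $y,\mu,\mu'$. We obtain $V_{R'}$ by exchanging $y$ with $y'$ and $\mu$ with $\mu'$.
\end{itemize}
Each set can be ordered so that every vector involves a new coordinate. Hence it is linearly independent.

For each slot $i$ and each $v\in V_i$ we take two frames $\{0,v\}$, with $Y_\lambda=\emptyset$. For each test we take the frames
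\[
P=\{0,\zeta^\circ,\mu,\mu'\}\quad\text{and}\quad P'=\{0,\zeta,\mu^\circ\},
\]
both with $Y_\lambda=\{\zeta+\mu+ky,\ \zeta+\mu'+ky':k\in\NN\}$. Let $\kappa$ be the largest $\ell_1$-norm of a frame point, and put $\beta_0=5n\kappa$. This gives (a).

\smallskip\noindent\emph{Proof of (b).}
We name the forms after their slots. The floor of $c$ is $x[c]$, and the cap of a block is minus the sum of its coordinates. Extend the gauges of Lemma~\ref{lem:tests} to $\RR^n$ so that each vanishes on the spares and on the vectors that the tests add to its set. Let the integer $M$ exceed all upper endpoints, and put
\[
R(x)=x[y']-2x[y]+M(4x[\mu]-x[\mu']),
\]
with $R'$ symmetric. Each form is nonnegative on its set.

Let $x$ lie in the hull of a frame. The floors give $x[c]\ge-\kappa$ for all $c$, and the caps then give $x[c]\le n\kappa$ on blocks. If the frame vanishes on a block, so does $x$. Fix a test and put $k=x[y]+x[y']$. To bound $x$ it suffices to show $k\le4\kappa$.

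If the frame vanishes on the $\mu$-block of this test, then $-k=R(x)+R'(x)\ge-4\kappa$. If it also vanishes on $y,y'$, the same argument and the floors give $x[y]=x[y']=0$.

Otherwise the frame is supported on the seven coordinates of this test. By the previous paragraphs, so is $x$. Hence $U(x)=x[\zeta]U(a)-kU(r)$. There are three cases.
\begin{itemize}
\item The frame is $\{0,v\}$. Then $v$ vanishes on the $\zeta$-block, so $-kU(r)=U(x)\ge-\kappa U(r)$ and $k\le\kappa$.
\item The frame is $P$. Then $x\ge0$, $x[\zeta]\le1$, $U(x)\ge0$ and $L(x)\ge0$. If $x[\zeta]=1$, then $k$ lies in the interval \eqref{eq:test}, which is impossible. So $x[\zeta]=0$ and $k=0$.
\item The frame is $P'$. Then $x\ge0$, $x[\zeta]\le1$, $x[\mu]+x[\mu']\le1$, and $U,R,R'$ are nonnegative at $x$. From $U$ we get $k<M$. If $x[\mu]=1$, then $R'$ gives $x[y]\ge M$, a contradiction. The case $x[\mu']=1$ is symmetric. So $x[\mu]=x[\mu']=0$, and $R+R'$ gives $k=0$.
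\end{itemize}
In the last two cases we have also shown that $x\notin Y_\lambda$.

\smallskip\noindent\emph{Proof of (c).}
The forms $A,B$ restrict to gauges. Suppose that $\mathcal E_\nu$ is unsolvable. By Lemma~\ref{lem:tests}, some interval \eqref{eq:test} contains a natural number $k_0$. For this test put
\[
M=-R(\mu')/R(y'),\qquad M'=-R'(\mu)/R'(y).
\]
Both numbers exceed $1$. By symmetry assume $M\ge M'$. Let $k=\min(k_0,\lceil M'\rceil)\le2M$ and $x=\zeta+\mu+ky$. Then
\[
U(x)\ge U(a)-kU(r)\ge0,\qquad R(x)\ge(4M-2k)R(y')\ge0.
\]
The floors, the caps of other blocks and the roofs of other tests are nonnegative at $x$. The cap $w_i$ of the $\zeta$-block satisfies $w_i(x)\ge w_i(\zeta)\ge w_i(\zeta^\circ)$. The cap of the $\mu$-block satisfies $w_i(x)\ge w_i(\mu)\ge w_i(\mu^\circ)$. So $x$ satisfies the hull conditions of both $P$ and $P'$, except possibly those of $L$ and $R'$.

If $k=k_0$, then $L(x)\ge kL(r')-L(a')\ge0$ and $R'(x)\ge R'(\mu)$, so $x\in\hull_w(P)$. Otherwise $R'(x)\ge(k-M')R'(y)\ge0$ and $L(x)\ge L(\zeta)$, so $x\in\hull_w(P')$. In both cases a hull meets its set $Y_\lambda$.
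\end{proof}

\section{Shapes That Determine a Network}\label{sec:shapes}

We must force a network to spend one neuron on each slot. For this we add coordinates in which it has to draw a fixed shape on a fine grid.

\subsection{A Reference Polytope}

\begin{lemma}\label{lem:ref}
For every $N_0\ge1$ there are $m$ and integer affine functions $\ell_1,\dots,\ell_N$ on $\RR^m$, where $N=N_0+m+1$, with the following properties. Call the first $N_0$ indices \emph{soft} and the others \emph{rigid}.
\begin{enumerate}
\item[(R1)] We have $\ell_I(0)\ge2$ for all $I$. The rigid inequalities $\ell_I\ge0$ define a simplex $D$.
\item[(R2)] The soft functions take every sign vector in $\{+,-\}^{N_0}$ in the interior of $D$.
\item[(R3)] Call $S\subseteq[N]$ \emph{exposed} if for every $\gamma\in(0,1]$ there is a point at which $\ell_I<0$ for $I\in S$, $\ell_I>0$ for $I\notin S$, and $\sum_{I\in S}\ell_I=-\gamma$. All singletons are exposed, and fewer than $2^N/N^3$ sets are not exposed.
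\item[(R4)] If $v\in\RR^N$ is a linear combination of four $0/1$ vectors and $\sum_Iv_I\ell_I$ is constant, then $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a simplex with $m+1=2N_0k$ vertices, divided into $2N_0$ groups of size $k\ge3$. The rigid functions are its barycentric coordinates. The $i$th soft function is the sum of the coordinates in group $2i$ minus the sum in group $2i-1$.

Suppose that $S$ omits at least one rigid index of each group. By choosing the group sums, we find a point where the $\ell_I$ with $I\in S$ vanish and the others are positive. The functions indexed by $S$ are linearly independent, since each soft one involves a coordinate that occurs in none of the others. As they have a common zero, their gradients are independent too.

These sets $S$ include the empty set, all singletons and the set of soft indices. They make up all but a fraction at most $2N_02^{-k}$ of the subsets of $[N]$. Choose $k$ so that $2N_02^{-k}+2^{-N}<N^{-3}$.

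Move the origin to a point where all the functions are positive. Everything established so far survives a small perturbation. Property (R4) says that the matrix of gradients is injective on finitely many subspaces of dimension at most $4\le m$. This holds outside a proper algebraic set, so a small rational perturbation achieves it.

Independence of the gradients gives (R2). For each nonempty $S$ as above, it also gives the points in (R3) for all sufficiently small $\gamma$. Multiplying all functions by a suitable large integer completes the proof.
\end{proof}

By (R4), the gradients of the $\ell_I$ are nonzero and pairwise non-parallel. Fix a ball $\Omega$ centred at $0$ whose interior contains all points with $\ell_I\ge-1$ for every rigid $I$. The \emph{$T$-grid} is $\Omega\cap\frac1T\ZZ^m$. Two affine functions are \emph{$\eta$-close} if their coefficient vectors are at distance at most $\eta$.

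\subsection{Threshold Neurons}

\begin{lemma}\label{lem:facet}
Let $\eta>0$, and let $O\subseteq\Omega$ be an open ball centred on the hyperplane $\ell_I=0$. The following holds for all large $T$. Suppose that the signs of at most $N2^N$ affine functions distinguish every $T$-grid point of $O$ with $\ell_I>0$ from every one with $\ell_I<0$. Then one of these functions has a multiple that is $\eta$-close to $\ell_I$.
\end{lemma}

\begin{proof}
Take counterexamples with $T\to\infty$. Discard zero functions and normalise the others. Along a subsequence they converge, and no limit is a multiple of $\ell_I$. Choose a point of $O$ on $\ell_I=0$ at which no limit vanishes. On a small ball around it, all signs are eventually constant. That ball eventually contains grid points on both sides of the hyperplane, a contradiction.
\end{proof}

\subsection{ReLU Neurons}

The boundary drawn by a ReLU network need not follow the hyperplanes of its neurons. We therefore use a different shape,
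\[
W=\Big\{\xi\in\RR^m:\sum_{I}(-3\ell_I(\xi))^+<1\Big\}.
\]
Put $\psi_S=-1-3\sum_{I\in S}\ell_I$. For each exposed $S$, the hyperplane $\psi_S=0$ carries a facet of $W$. Thus $W$ has almost $2^N$ facets, and $N$ neurons must use almost all their activation patterns to draw it.

A \emph{circuit} on $\RR^m$ consists of gates arranged in layers. The input $h_i$ of gate $i$ is a real affine function of $\xi$ plus a real linear combination of the values $h_j^+$ of gates in earlier layers. The output is $f=\sum_ia_ih_i^+-1$, where the sum is over the last layer.

\begin{lemma}\label{lem:relu}
Let $\eta>0$. The following holds for all large $T$. Suppose that a circuit with at most $N$ gates satisfies $f(\xi)<0\iff\xi\in W$ on the $T$-grid. Then it has one layer and $N$ gates. After renumbering, $a_I>0$ and $a_Ih_I$ is $\eta$-close to $-3\ell_I$ for every $I$.
\end{lemma}

\begin{proof}
We begin with a fact about the functions $\psi_S$. By (R4), a linear dependence among at most four of them is an affine dependence among the corresponding vertices of the cube $\{0,1\}^N$. Three distinct vertices are affinely independent.

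Suppose that four distinct vertices are dependent, and reflect the cube so that one of them is $0$. In some order, the others satisfy $v_3=c_1v_1+c_2v_2$ with $c_1,c_2>0$. Comparing entries shows that $c_1=c_2=1$ and that $v_1,v_2$ have disjoint supports. Hence:
\begin{quote}
$(*)$ If four distinct functions $\psi_S$ are linearly dependent, then the dependence is unique up to scaling, its coefficients have equal absolute values, and the symmetric difference of the four sets is empty.
\end{quote}

Now take counterexamples to the lemma with $T\to\infty$, all with the same layer sizes. A \emph{pattern} $\pi$ is a set of gates, and $\pi\oplus i$ is $\pi$ with gate $i$ toggled. Replace $h_j^+$ by $h_j$ for $j\in\pi$ and by $0$ for $j\notin\pi$. This turns $h_i$ and $f$ into affine functions $h_i^\pi$ and $f^\pi$. Pass to a subsequence along which each $f^\pi$ is either always zero, or always nonzero and convergent after division by its norm.

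\smallskip\noindent\emph{Step 1: almost every pattern draws a facet.}
Let $S$ be exposed. Choose a small closed ball centred on its facet, in which $W$ is given by $\psi_S<0$. We can choose it so that no limit of an $f^\pi$ vanishes in it, except multiples of $\psi_S$. Fix interior points $\xi_-,\xi_+$ with $\psi_S(\xi_-)<0<\psi_S(\xi_+)$, and take grid points converging to them.

Along the segment between the grid points, the continuous function $f$ goes from negative to nonnegative. So some piece $f^\pi$ increases along the segment and vanishes on it. Take a pattern $\pi$ that occurs infinitely often. The limit of its normalised $f^\pi$ is then a positive multiple of $\psi_S$.

Choose one such pattern for each exposed $S$. Call it \emph{good} and write $S=S(\pi)$. Distinct sets receive distinct patterns, and
\[
f^\pi=\alpha_\pi\big(\psi_{S(\pi)}+o(1)\big),
\]
where $\alpha_\pi>0$ depends on $T$. There are more than $2^{N-1}$ good patterns, so there are exactly $N$ gates. The last layer has at least two gates, since otherwise $f^\pi=-1$ for half of the patterns.

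A Hamming ball of radius three contains at most $N^3$ patterns. By (R3), we can fix $\pi$ such that all patterns within distance three of $\pi$ are good.

\smallskip\noindent\emph{Step 2: the last layer.}
Let $\rho$ be $\pi$ or one of its neighbours, and put $\Delta_i^\rho=S(\rho)\sd S(\rho\oplus i)\ne\emptyset$. For distinct gates $i,j$ of the last layer,
\[
f^\rho+f^{\rho\oplus i\oplus j}=f^{\rho\oplus i}+f^{\rho\oplus j}.
\]
Divide by the largest of the four factors $\alpha$ and take limits. By $(*)$, the ratios of these factors tend to $1$, and
\[
\psi_{S(\rho)}+\psi_{S(\rho\oplus i\oplus j)}=\psi_{S(\rho\oplus i)}+\psi_{S(\rho\oplus j)}.
\]
The same identity holds for the four vertices of the cube. Comparing entries shows that $\Delta_i^\rho$ and $\Delta_j^\rho$ are disjoint.

Let $\rho_0$ be the set of last-layer gates in $\rho$. Switching them all off leaves the constant $-1$. Therefore
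\[
-1=f^\rho+\sum_{i\in\rho_0}(f^{\rho\oplus i}-f^\rho)=\alpha_\rho\big(\psi_{S'}+o(1)\big),
\qquad S'=S(\rho)\sd\bigcup_{i\in\rho_0}\Delta_i^\rho.
\]
So $\psi_{S'}$ is constant, and (R4) gives $S'=\emptyset$. We conclude that
\begin{equation}\label{eq:last}
S(\rho)=\bigcup_{i\in\rho_0}\Delta_i^\rho
\qquad\text{and}\qquad\alpha_\rho\to1.
\end{equation}

\smallskip\noindent\emph{Step 3: there is no other layer.}
Suppose that gate $j$ is not in the last layer. Toggling a gate changes the output and every gate input by a multiple of that gate's own input. So, for each $i$ in the last layer, the four functions $f^\pi,f^{\pi\oplus i},f^{\pi\oplus j},f^{\pi\oplus i\oplus j}$ lie in the span of $f^\pi,h_i^\pi,h_j^\pi$.

Their normalised limits are therefore dependent, and $(*)$ gives $\Delta_i^\pi=\Delta_i^{\pi\oplus j}$. The patterns $\pi$ and $\pi\oplus j$ agree on the last layer. Hence \eqref{eq:last} gives $S(\pi)=S(\pi\oplus j)$, a contradiction.

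\smallskip\noindent\emph{Step 4: the weights.}
The $N$ sets $\Delta_i^\pi$ are now nonempty and pairwise disjoint, so they are singletons. Renumber so that $\Delta_I^\pi=\{I\}$. By \eqref{eq:last} we have $S(\pi)=\pi$. Subtracting $f^\pi$ from $f^{\pi\oplus I}$ then gives $a_Ih_I\to-3\ell_I$.

Finally, take grid points converging to a point where $\ell_I=-1$ and all other $\ell_J$ are positive. Eventually they lie outside $W$, and $a_Jh_J^+\le0$ at them for all $J\ne I$. Since $f\ge0$ there, $a_I>0$. So the circuits eventually satisfy the conclusion of the lemma, a contradiction.
\end{proof}

\section{The Reduction}\label{sec:reduction}

We treat both classes together. Put $\theta=0$ for truncated GNNs and formulas, and $\theta=1$ for ReLU GNNs.

\subsection{Candidate Sets}

Apply Lemma~\ref{lem:ref} with one soft index for each slot and one for each frame. If an index $I\in[N]$ is not a slot, let $V_I$ be the set of unit vectors of $\RR^n$.

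By (R1) and (R3), there are rational points $\xi^I$ with $\ell_I(\xi^I)=-\theta$ and $\ell_J(\xi^I)>0$ for $J\ne I$. Moving $\xi^I$ slightly towards $0$ gives a rational point $\tilde\xi^I$ at which the other $\ell_J$ are still positive and
\begin{equation}\label{eq:probe}
-\theta<\ell_I(\tilde\xi^I)<\ell_I(\xi)-\theta
\qquad\text{for all }\xi\in\{0\}\cup\{\xi^J:J\ne I\}.
\end{equation}
The \emph{probes} are $0$, the points $\xi^I$ and $\tilde\xi^I$, and one rational point for each sign vector in (R2). Let $O_I\subseteq\Omega$ be an open ball around $\xi^I$ on which the other $\ell_J$ are positive.

Fix $\eta>0$ so small that no vector has multiples within $\eta$ of the gradients of two different $\ell_I$, and that each gradient has norm above $2\eta$. We also require that replacing $\ell_I$ by an $\eta$-close function preserves its nonzero signs at the probes and the right-hand inequalities of \eqref{eq:probe}.

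Then fix a multiple $T$ of the denominators of all probes. Take it so large that Lemma~\ref{lem:facet} for the balls $O_I$ (if $\theta=0$) or Lemma~\ref{lem:relu} (if $\theta=1$) applies to both $T$ and $3T$. None of these choices depends on $\nu$.

Let $d=m+|\Lambda|+n$, and write points of $\ZZ^d$ as $u=(s,z,x)$. A \emph{slice} is obtained by fixing $(z,x)$. The \emph{base slice} has $(z,x)=(0,0)$. The \emph{frame slices} have $(z,x)=(e_\lambda,p)$ with $p\in P_\lambda$, where $e_\lambda$ is a unit vector. Let $\ell_I(s,c)=c\,\ell_I(s/c)$ be the homogeneous version of $\ell_I$, and put
\[
\Phi(s,c)=
\begin{cases}
\min_I\ell_I(s,c)&\text{if }\theta=0,\\
T-\sum_I(-\ell_I(s,c))^+&\text{if }\theta=1.
\end{cases}
\]
Compute an integer $\beta\ge\beta_0$ with $3T\Omega\subseteq[-\beta,\beta]^m$.

\begin{definition}
A set $X\subseteq\ZZ^d\cap[-\beta,\beta]^d$ is a \emph{candidate} if it satisfies the following conditions.
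\begin{enumerate}
\item[(C1)] $(s,0,0)\in X$ if and only if $\Phi(s,3T)>0$.
\item[(C2)] For $p\in P_\lambda$, we have $(s,e_\lambda,p)\in X$ whenever $\Phi(s,T)>0$. If $\theta=0$, we also have $(s,e_\lambda,p)\notin X$ whenever $s/T\notin D$.
\item[(C3)] For each $I\in[N]$ and $v\in V_I$, there is a frame $P_\lambda=\{0,v\}$ with $(T\xi^I,e_\lambda,v)\in X$ and $(T\xi^I,e_\lambda,0)\notin X$.
\item[(C4)] $(0,e_\lambda,x)\notin X$ for all $\lambda$ and all $x\in Y_\lambda$.
\end{enumerate}
\end{definition}

Each condition is a finite check, so the list of candidates is computable from $\nu$.

Write the count vector of a pointed graph as $u+(\beta,\dots,\beta)$. A truncated GNN or a formula \emph{describes} $X$ if it accepts exactly the pointed graphs with $u\in X$. A ReLU GNN \emph{describes} $X$ if it rejects exactly those graphs.

\subsection{From Solutions to GNNs}

Rational affine functions $F_1,\dots,F_k$ of $u$ \emph{cut out} the set of integer points satisfying
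\begin{equation}\label{eq:cut}
F_1\ge0,\dots,F_k\ge0\quad(\theta=0),
\qquad\qquad
\sum_I(-F_I)^+<T\quad(\theta=1).
\end{equation}
Such a set is described by a one-layer GNN with $k$ neurons. For $\theta=1$, use the neurons $(-F_I)^+$ with $a_I=1/T$. For $\theta=0$, clear denominators and test $\tr(F_1+1)-\sum_{I\ge2}\tr(-F_I)\ge1$. In this case the set is also described by a conjunction of $k$ inequalities of $\Ks$.

\begin{lemma}\label{lem:complete}
If $\mathcal E_\nu$ is solvable, then some candidate is cut out by $N$ rational affine functions.
\end{lemma}

\begin{proof}
Take the forms $g_i$ of Lemma~\ref{lem:hulls}(b). For a slot $i$, a frame $\lambda$ and a rigid index $J$, put
\[
G_i=g_i(x)-\sum_{\lambda'} z_{\lambda'}\min_{p\in P_{\lambda'}}g_i(p),\qquad G_\lambda=z_\lambda,\qquad G_J=0.
\]
Let $\bar z=\sum_\lambda z_\lambda$, $c=T(3-2\bar z)$ and $\Gamma=1+\max_I\sup_\Omega|\ell_I|$. Choose an integer $K>5|\Lambda|\Gamma T$, and define
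\[
F_I(u)=\ell_I(s,c)+K\,G_I(z,x),\qquad Q=\{u\in\RR^d:F_I(u)\ge-T\text{ for all }I\}.
\]

Let $u$ be an integer point of $Q$. Since $D$ is bounded, some rigid $J$ has $\ell_J(s,0)\le0$. If $\bar z\ge2$, then $F_J(u)\le2c<-T$ by (R1). So $\bar z\le1$ and $c\ge T$. The rigid inequalities now give $s/c\in\Omega$, and hence $KG_I\ge-\Gamma c$ for all $I$.

If $\bar z\le-1$, then $c\le5T|\bar z|$. Summing over the frames gives $K|\bar z|\le5|\Lambda|\Gamma T|\bar z|$, contrary to the choice of $K$. So $\bar z\in\{0,1\}$ and $KG_I>-K$. By integrality, $G_I\ge0$ for all $I$.

Thus either $z=e_\lambda$ and $x\in\hull_g(P_\lambda)$, or $z=0$ and $x$ lies in every hull. All integer points of $Q$ therefore lie in $[-\beta,\beta]^d$. Since $Q$ is a rational polyhedron containing $0$, it is bounded. Boundedness and integrality give a $\delta>0$ such that
\begin{equation}\label{eq:margin}
\min_IF_I(u)\le-T-\delta(1+\|u\|)\qquad\text{for all }u\in\ZZ^d\setminus Q.
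\end{equation}

Since $V_I$ is linearly independent, some rational linear form $\chi_I$ equals $1$ on $V_I$. Put
\[
F_I'(u)=F_I(u)+\varepsilon\,(2\chi_I(x)-1),
\]
and let $X$ be the set cut out by the $F'_I$. Choose the rational $\varepsilon>0$ so small that $X\subseteq Q$, which is possible by \eqref{eq:margin}, and that $\sum_I|F_I'-F_I|<1$ on $Q$.

In the base slice we have $F_I'=\ell_I(s,3T)-\varepsilon$, which gives (C1). In a frame slice all $G_I$ are nonnegative and the rigid ones are zero. Since the $F_I$ take integer values, this gives (C2). Condition (C4) holds because $X\subseteq Q$ and the hulls avoid the sets $Y_\lambda$.

For (C3), choose a frame $P_\lambda=\{0,v\}$ with $\lambda\ne I$. Then $G_I(e_\lambda,0)=0$; for a slot this uses $g_I(v)\ge0$. At both points of (C3) we have $F_J'>0$ for $J\ne I$. The function $F_I'$ equals $-\theta T-\varepsilon$ at $x=0$ and is at least $-\theta T+\varepsilon$ at $x=v$. So exactly the point with $x=v$ belongs to $X$.
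\end{proof}

\subsection{From GNNs to Solutions}

\begin{lemma}\label{lem:flat}
Let $\theta=0$. Suppose that a candidate $X$ is described by a truncated GNN with at most $N$ neurons, or by a formula of cost at most $N$. Then, for $u\ge(-\beta,\dots,-\beta)$, membership in $X$ is a Boolean combination of $N$ linear inequalities in $u$. In the first case the GNN has one layer.
\end{lemma}

\begin{proof}
Run the GNN on stars. The states of a leaf depend only on its label. So each neuron at the root compares a fixed linear form in $u$ with a threshold. The threshold depends on the previous state of the root and takes at most $2^N$ values.

By (C1) and Lemma~\ref{lem:facet}, for each $I$ the $s$-part of one of these forms has a multiple within $\eta$ of the gradient of $\ell_I$. Different indices need different forms. So there are exactly $N$ neurons, and all their forms are nonzero.

In particular, every neuron of the first layer depends on the count vector. Choose a count vector $u^*$ on which all these first-layer forms are nonzero. After scaling $u^*$ up, the first-layer state of a vertex with count vector $u^*$ does not depend on its own label.

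Now modify the finitely many stars with $u=(s,0,0)$ and $s\in3T\Omega$. Add unlabelled leaves so that all these stars have the same degree. Then give every leaf the same set of sinks as successors, with count vector $u^*$. The count vector of the root is unchanged.

From the first layer on, all successors of the root have the same state, and this state does not depend on $s$. Every later layer therefore receives a constant sum at the root. So acceptance depends only on the first-layer state of the root. By Lemma~\ref{lem:facet} again, the first layer has $N$ neurons. It is thus the only layer, and the claim follows.

For a formula evaluated on stars, each term $\#\varphi$ is linear in the count vector. Each inequality thus compares a fixed linear form with one of at most $2^N$ thresholds, determined by the indicators. As above, there must be $N$ inequalities. Hence there are no indicators, and the claim follows.
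\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that a candidate $X$ is described by a GNN with at most $N$ neurons, where real parameters are allowed if $\theta=1$. Then the GNN has one layer and $\mathcal E_\nu$ is solvable. For $\theta=0$, the system is also solvable if $X$ is described by a formula of cost at most $N$.
\end{lemma}

\begin{proof}
All points considered below have coordinates at least $-\beta$, so they correspond to stars. We find affine functions $H_1,\dots,H_N$ of $u$. With each we associate a condition, either $H_I\ge0$ or $H_I>0$, and say that $I$ is \emph{quiet} where it holds. We show three facts.
\begin{enumerate}
\item[(i)] A point at which all indices are quiet belongs to $X$.
\item[(ii)] In every frame slice, $I$ is quiet at $s=0$ and at $s=T\xi^J$ for all $J\ne I$.
\item[(iii)] The linear part $w_I$ of $H_I$ in the variables $x$ is positive on $V_I$.
\end{enumerate}

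\noindent\emph{Case $\theta=0$.}
Take the $N$ inequalities of Lemma~\ref{lem:flat}. By (C1) and Lemma~\ref{lem:facet}, we can number and scale their affine functions so that $\xi\mapsto H_I(3T\xi,0,0)$ is $\eta$-close to $\ell_I$. Up to negation, the $I$th inequality is then $H_I\ge0$ or $H_I>0$. This defines quietness.

In the base slice, the probes from (R2) realise every combination of quiet and non-quiet soft indices, with all rigid indices quiet. By (C1), a point where all rigid indices are quiet therefore lies in $X$ exactly when all soft indices are quiet. This holds in every slice, since the Boolean combination is the same. In particular (i) holds.

Fix a frame slice and a rigid index $J$. By (C2) and Lemma~\ref{lem:facet}, some function $\xi\mapsto H_I(T\xi,e_\lambda,p)$ has a multiple that is $\eta$-close to $\ell_J$. The gradient of $H_I$ in $s$ is the same in all slices. By the choice of $\eta$, we have $I=J$ and the multiple is positive.

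So all rigid indices are quiet at every point $s=T\tilde\xi^I$ of this slice. These points belong to $X$ by (C2), so all indices are quiet there. By \eqref{eq:probe}, $H_I$ is larger at the points in (ii) than at $T\tilde\xi^I$. This proves (ii).

At the two points of (C3), all indices other than $I$ are quiet. By (i), $I$ is not quiet at the point with $x=0$. The point with $x=v$ is classified differently, so $I$ is quiet there. This proves (iii).

\smallskip\noindent\emph{Case $\theta=1$.}
On stars, the states of a leaf depend only on its label. So on the stars with $u=(3T\xi,0,0)$, the GNN computes a circuit in $\xi$ with the same layers. By (C1) and Lemma~\ref{lem:relu}, it has one layer and positive output weights.

Let $H_I$ be $-a_I$ times the input of neuron $I$ at the root. Then $u\in X$ if and only if $\sum_I(-H_I(u))^+<1$. Call $I$ quiet where $H_I\ge0$. This gives (i).

In every slice, the gradient of $\xi\mapsto H_I(T\xi,z,x)$ is within $\eta$ of that of $\ell_I$. In a frame slice, (C2) gives $H_I>-1$ at $s=T\tilde\xi^I$. By \eqref{eq:probe}, $H_I$ is larger by more than $1$ at the points in (ii). This proves (ii).

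At the two points of (C3), only the $I$th summand can be nonzero. So $H_I\le-1$ at $x=0$ and $H_I>-1$ at $x=v$. This proves (iii).

\smallskip\noindent\emph{Both cases.}
Let $w$ be the family of forms $w_i$ for the slots $i$. Suppose that $x\in\hull_w(P_\lambda)\cap Y_\lambda$. For every $I\in[N]$ there is $p\in P_\lambda$ with $w_I(x)\ge w_I(p)$. For a slot, this is the definition of the hull. For any other index take $p=0$, using (iii) and $x\in\NN^n$.

By (ii), $I$ is quiet at $(0,e_\lambda,p)$, and hence at $(0,e_\lambda,x)$. By (i), this point belongs to $X$, contrary to (C4). So every hull avoids its set $Y_\lambda$, and Lemma~\ref{lem:hulls}(c) applies.
\end{proof}

\section{Minimising GNNs and Their Explanations}\label{sec:main}

The numbers $N$ and $d$ of Section~\ref{sec:reduction} do not depend on $\nu$. In the three theorems below, the input uses $d$ propositions.

\begin{theorem}\label{thm:trunc}
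It is undecidable whether a one-layer truncated GNN with $N+1$ neurons is equivalent to a truncated GNN, of any depth, with at most $N$ neurons.
\end{theorem}

\begin{theorem}\label{thm:relu}
It is undecidable whether a one-layer rational ReLU GNN with $N+1$ neurons is equivalent to a ReLU GNN, of any depth, with at most $N$ neurons. This holds both when the smaller network must be rational and when it may have real parameters.
\end{theorem}

\begin{theorem}\label{thm:logic}
It is undecidable whether a conjunction of $N+1$ linear inequalities in $\#p_1,\dots,\#p_d$ is equivalent to a $\Ks$ formula of cost at most $N$. Hence no algorithm translates every truncated GNN into an equivalent $\Ks$ formula of least cost.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:trunc}--\ref{thm:logic}]
Given $\nu$, list the candidates. They all lie in the finite set
\[
Z=\Big\{u\in\ZZ^d:u\ge(-\beta,\dots,-\beta),\ \sum_ju_j\le d\beta\Big\}.
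\]
For each candidate $X$, decide whether some set cut out by $N$ rational affine functions meets $Z$ exactly in $X$. To do so, enumerate the signs of the $N$ functions at all points of $Z$. Once these are fixed, the requirement is a finite system of linear inequalities in the coefficients, which we solve over the rationals.

Whenever this succeeds, add the function $F_{N+1}=T(d\beta-\sum_ju_j)$. By \eqref{eq:cut}, it excludes all count vectors with $u\notin Z$ and changes nothing on $Z$. We obtain a one-layer GNN with $N+1$ neurons that describes $X$. For $\theta=0$ we also obtain an equivalent conjunction of $N+1$ inequalities.

We have computed a finite list of instances. If $\mathcal E_\nu$ is solvable, then by Lemma~\ref{lem:complete} one of them has an equivalent of size or cost at most $N$, with integer or rational parameters as required. If some instance has such an equivalent, even with real parameters in the ReLU case, then $\mathcal E_\nu$ is solvable by Lemma~\ref{lem:sound}. A decision procedure for any of the problems would therefore decide the solvability of $\mathcal E_\nu$.
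\end{proof}

These instances accept a finite or cofinite set of count vectors. So the theorems already hold for properties definable in graded modal logic at modal depth one.

\begin{corollary}\label{cor:weights}
Consider either truncated GNNs or rational ReLU GNNs. No computable function $f$ has the following property: whenever a one-layer GNN with $N+1$ neurons and bit size $k$ has an equivalent in its class with at most $N$ neurons, it has one with at most $N$ neurons and bit size at most $f(k)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sound}, every smaller equivalent of an instance above has one layer. Equivalence of two one-layer networks with rational parameters is a sentence of Presburger arithmetic in the root label and the count vector. Given $f$, we could decide the solvability of $\mathcal E_\nu$ by trying all one-layer networks with at most $N$ neurons up to that bit size.
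\end{proof}

Unbounded degree is essential.

\begin{proposition}
Given a GNN $\mathcal A$ and numbers $k$ and $r$, it is decidable whether some GNN with at most $k$ neurons agrees with $\mathcal A$ on all pointed graphs of out-degree at most $r$. This holds when both networks are truncated. It also holds when $\mathcal A$ is a rational ReLU GNN and the other network is a ReLU GNN with real parameters.
\end{proposition}

\begin{proof}
We may restrict attention to the propositions of $\mathcal A$, so there are finitely many architectures. Let $L$ be the larger of $k$ and the depth of $\mathcal A$. Both verdicts depend only on the unravelling of the pointed graph to depth $L$, and there are finitely many such trees.

In the truncated case, enumerate the $0/1$ states at all their vertices. What remains is a linear system in the integer parameters. In the ReLU case, agreement on these trees is an existential sentence over the real field.
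\end{proof}

\section{Related Work}\label{sec:related}

The truncated networks and the logic studied here are those of Nunn et al.~\cite{nunn}. Benedikt et al.~\cite{benedikt} independently related GNNs to logics with Presburger quantifiers. They showed that satisfiability is \textsf{NEXP}-complete for local piecewise-linear networks that aggregate over successors, and observed that their results extend to equivalence. Further decidability results, for logics with both local and global counting, appear in \cite{blpt}. The undecidability results for satisfiability in \cite{benedikt} use global readout, or ReLU with messages in both directions. Our networks have neither feature. Undecidability here comes from the search for weights.

When only conjunctions of inequalities are allowed, minimising the description of a finite set of integer points leads to the relaxation complexity of Kaibel and Weltge~\cite{kaibel}, who asked whether it is computable. This is the closest earlier problem. Averkov and Schymura~\cite{averkov} proved computability in dimension at most three, and for sets that have an interior integer point or large lattice width. This suggests that hard sets must be thin, as those of Lemma~\ref{lem:complete} are. Averkov, Hojny and Schymura~\cite{hojny} compare descriptions valid on a box with descriptions valid everywhere, and our last neuron plays the role of their box. Bounds for conjunctions do not transfer to networks, which may be deep, may combine inequalities non-convexly, and can draw almost $2^N$ facets with $N$ ReLU neurons. Section~\ref{sec:shapes} and Lemma~\ref{lem:flat} deal with these possibilities.

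Several of our tools are familiar. The hulls of Section~\ref{sec:hulls} are the integer points of template polyhedra~\cite{templates}, here with an unknown template. Placing polyhedra in separate slices is the Cayley construction, and the related free join is used for relaxation complexity by Aprile et al.~\cite{aprile}. Bounding linear pieces by activation patterns is standard~\cite{montufar}. Rolnick and Kording~\cite{rolnick} recover ReLU parameters from the linear regions of the computed function. Lemma~\ref{lem:relu} has access only to Boolean outputs on a grid, and must cover every architecture and all degenerate weights.

Fitting a given architecture to finitely many examples is \textsf{NP}-complete for small threshold networks~\cite{blum}, and $\exists\RR$-complete for two-layer ReLU networks with real weights~\cite{bertschinger}. The latter reduction also encodes arithmetic in unknown weights. Those problems are decidable because the sample is finite.

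\section{Conclusion and Outlook}\label{sec:conclusion}

For truncated GNNs and rational ReLU GNNs, any proposed compression can be verified, but a smallest equivalent network cannot be computed. The same is true of least-cost $\Ks$ explanations of truncated GNNs. An exact tool must give something up. It may bound the degree of the graphs, bound the bit size of the weights, or accept an answer that is not minimal.

Several questions remain. Our constants are large and we have not tried to reduce them, so the least number of neurons at which undecidability begins is open. The gap that we obtain is one neuron, and we do not know whether the minimum can be computably approximated within some constant factor. Finally, our proofs use directed graphs and do not cover truncated ReLU with fractional weights, smooth activations, or global readout.

\end{document}
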